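\documentclass[leqno, 11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\SB}{\mathit{S5BKE}}
\newcommand{\Pow}{\mathit{Pow}}
\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title{Belief, knowledge and evidence on full frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka and Pinto proved that their logic $\SB$ of belief, knowledge and evidence is strongly complete for frames where each world carries a filter of known and a filter of believed propositions. We prove strong completeness for \emph{full} frames, where every set of worlds is a proposition, for all extensions of $\SB$ by axioms from a syntactic class that we call $T$-inductive. The parameter $T$ is one of $\varnothing$, $\{K\}$, $\{K,B\}$ and must be the same for all axioms. The case $T=\varnothing$ is a known generalization of Sahlqvist's theorem. The other two cases include logics that are not strongly Kripke complete, and the last includes continuum many Kripke incomplete logics. In one finitely axiomatized example, knowledge differs from evidence although the two coincide on all relational frames of the logic. For $T$-inductive extensions, continuum many worlds always suffice and are sometimes necessary.
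\end{abstract}

\section{Introduction}

This paper examines the reach of the semantics that Lewitzka and Pinto \cite{LP} designed for their logic $\SB$. The logic has operators $B$, $K$ and $\square$ for belief, knowledge and evidence. A frame consists of a set $W$ of worlds, an algebra $P\subseteq\Pow(W)$ of propositions and, at each world, two filters on $P$ which specify what is known and what is believed. The main result of \cite{LP} is the strong completeness of $\SB$, first for algebraic models and then for these frames (Theorem 3.8 and Corollary 3.14 there).

As those authors indicate, further axioms can be accommodated. But this has little to do with filters. The algebra $P$ may simply be a copy of a Lindenbaum algebra, and accessibility relations work equally well if they are granted the same freedom. So let us call a frame \textit{full} if $P=\Pow(W)$. Which extensions of $\SB$ are complete for their full frames? And do filters then achieve anything that accessibility relations cannot?

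Full frames are normal neighbourhood frames with a universal modality, and some answers are known. Sahlqvist's theorem \cite{Sah} and its extension to inductive formulas \cite{GV} give strong completeness for relational frames, also with the universal modality \cite{GP}. This covers $\SB$ itself. Lewis \cite{Lew} and Surendonk \cite{Su1,Su2} obtained neighbourhood completeness for non-iterative logics, and for logics with even axioms and the finite model property. The normal logics covered by all these criteria are Kripke complete. The strong neighbourhood completeness theorems of Shehtman \cite{Sh2} and Takase \cite{Tak} are transfer theorems: they assume a completeness property of the logic or of a component. Finally, there are particular logics which are neighbourhood complete and Kripke incomplete \cite{Gab,BG}, and others which are not even neighbourhood complete \cite{Ger}. We know of no earlier syntactic criterion that guarantees neighbourhood completeness and applies to Kripke incomplete normal logics.

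We give such a criterion. Its simplest instance concerns axioms
\begin{equation}\label{guarded}
\alpha\rightarrow\beta,
\end{equation}
where $\beta$ is any positive formula and $\alpha$ is built from formulas $Kx$ and $Bx$ ($x$ a variable) by $\wedge,\vee,K,B,\square,\Diamond$. Intuitively, the premise may speak of knowledge and belief at any depth, but it never ascribes ignorance. Boxes may govern disjunctions and $\Diamond$, which Sahlqvist's theorem forbids. Every extension of $\SB$ by such axioms is strongly complete for its full frames. Our main result, Theorem \ref{main}, proves this for the more general $T$-inductive axioms, where $T$ is a fixed set of operators that are to be interpreted non-relationally. Section \ref{examples} then shows the following.
\begin{itemize}
\item Five axioms of the form (\ref{guarded}) force $K\varphi\leftrightarrow\square\varphi$ on all relational frames without proving it. Thus the collapse of knowledge into evidence, which motivated the semantics of \cite{LP}, really occurs, and full frames avoid it.
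\item Five axioms in $B$ alone give a Kripke incomplete unimodal logic which is strongly neighbourhood complete, locally and globally.
\item Axioms of the form (\ref{guarded}) yield continuum many Kripke incomplete logics.
\item The bound of $2^{\aleph_0}$ worlds in Theorem \ref{main} is optimal, and each of three natural relaxations of the syntactic conditions makes the theorem false.
\end{itemize}

The tools have a history. We interpret an operator in $T$ by the filter generated by the known (or believed) clopen subsets of a Stone space. This is the supplemented smallest canonical model of neighbourhood semantics \cite{Che}; for $S4$ it is the topo-canonical completion studied in \cite{BMM}. Our preservation proof first approximates sets from inside, as in the classical proof that ideal completions preserve lattice equations (see \cite{BDGM} for a use of that fact in positive modal logic). It then approximates from outside, as in the proof of Sahlqvist's theorem by Sambin and Vaccaro \cite{SV}. Our contribution is the preservation theorem for $T\neq\varnothing$, which combines the two approximations in a language with classical negation, together with the results of Section \ref{examples}.

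\section{Language and calculus}

Formulas are built from a countably infinite set $V$ of variables by the classical connectives and the three \textit{boxes} $\square,K,B$. The \textit{diamond} of a box $Y$ is $\hat Y:=\neg Y\neg$, and we write $\Diamond$ for the diamond of $\square$. The axioms of $\SB$ are all formulas of the following forms:
\begin{enumerate}
\item classical tautologies;
\item $Y(\varphi\rightarrow\psi)\rightarrow(Y\varphi\rightarrow Y\psi)$, for each box $Y$;
\item $\square\varphi\rightarrow K\varphi$, \ $K\varphi\rightarrow\varphi$, \ $K\varphi\rightarrow B\varphi$ \ and \ $\neg B\bot$;
\item $\square\varphi\rightarrow\square\square\varphi$ \ and \ $\neg\square\varphi\rightarrow\square\neg\square\varphi$.
\end{enumerate}
The rules are modus ponens and axiom necessitation, which yields $\square\varphi$ whenever $\varphi$ is an axiom.

\begin{definition}
For a set $\Lambda$ of formulas, $\SB+\Lambda$ has all substitution instances of members of $\Lambda$ as additional axioms. Axiom necessitation applies to them too. Derivability in this system is written $\varPhi\vdash_\Lambda\varphi$.
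\end{definition}

The Deduction Theorem holds as in classical logic. If $\varphi$ is a theorem, then so is $\square\varphi$, by induction on derivations using (ii) and (iv). By (iii), so are $K\varphi$ and $B\varphi$. Hence the theorems form a normal modal logic.

A formula is \textit{positive} if it is built from variables, $\top$ and $\bot$ by $\wedge$, $\vee$, boxes and diamonds. Throughout, $T$ is one of the sets $\varnothing$, $\{K\}$, $\{K,B\}$. In particular, $\square\notin T$.

\begin{definition}\label{inductive}
Fix a set $H\subseteq V$ and a linear order $<$ on $V$.
\begin{enumerate}
\item A \emph{side formula} is a positive formula in which no variable from $H$ lies in the scope of a box from $T$.\footnote{Diamonds count as primitive symbols here. So variables from $H$ may occur under $\hat K$ and $\hat B$.} Below, $\beta$ ranges over side formulas.
\item \emph{Head formulas} are given by
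\[
\theta::= x\ \ (x\in H)\ \mid\ \beta\rightarrow\theta\ \mid\ Y\theta\ \ (Y\notin T).
\]
\item \emph{Open formulas} are given by
\[
\alpha::= Xx\ \mid\ \neg\beta\ \mid\ \alpha\wedge\alpha\ \mid\ \alpha\vee\alpha\ \mid\ Y\alpha\ \mid\ \hat Z\alpha,
\]
where $x\in V$ and $X,Y,Z$ are boxes with $X\in T$ and $Z\notin T$.
\end{enumerate}
In a head formula or an open formula, the variables introduced by the first clause are called \emph{principal}, and the variables of the side formulas are called \emph{auxiliary}. We require that $y<x$ whenever $y$ is auxiliary and $x$ is principal in that formula.

A formula is \emph{$T$-inductive} if, for some $H$ and $<$, it has the form $\sigma\rightarrow\beta$, where $\beta$ is a side formula and $\sigma$ is built from head formulas and open formulas by $\wedge$, $\vee$ and diamonds $\hat Z$ with $Z\notin T$.
\end{definition}

A $T$-inductive formula will always be considered together with one such decomposition. The choice of $H$ and $<$ may vary from axiom to axiom.

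\begin{remark}
For $T=\varnothing$, open formulas are negative, and we obtain inductive implications in the sense of \cite{GV}, among them the Sahlqvist implications. For $T=\{K,B\}$ and $H=\varnothing$, we obtain in particular all axioms (\ref{guarded}). Examples are $Kx\rightarrow KKx$, $Bx\rightarrow KBx$, $Bx\rightarrow BKx$ and
\begin{equation}\label{conn}
\square(Kx\vee Ky)\rightarrow\square x\vee\square y\vee\Diamond(x\wedge y).
\end{equation}
The last is a form of the connectedness axiom of \cite{Sh1}. For $y=\neg x$ it says: if it is evident that the agent knows whether $x$, then $x$ or $\neg x$ is evident. The choice $T=\{K\}$ lets us combine (\ref{conn}) with all $K$-free Sahlqvist implications, such as negative introspection of belief $\hat BBx\rightarrow Bx$, and with McKinsey-like axioms such as $B\hat BKx\rightarrow\hat BBKx$.
\end{remark}

\section{Semantics}

\begin{definition}
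A \emph{model} $\mathcal M$ is a Boolean algebra $M$ with an ultrafilter $\TRUE$ and operations $\square,K,B$ such that:
\begin{enumerate}
\item $\square 1=1$, and $\square a=0$ for $a\neq1$;
\item $K$ and $B$ preserve $\wedge$ and $1$, \ $Ka\le a\wedge Ba$, \ and $B0=0$.\footnote{In \cite{LP}, this condition is expressed by the filters $\{a\mid Ka\in U\}$ and $\{a\mid Ba\in U\}$, for $U$ an ultrafilter. The two versions are equivalent because ultrafilters separate elements.}
\end{enumerate}
An assignment $\gamma\colon V\rightarrow M$ extends homomorphically to formulas, and $(\mathcal M,\gamma)\vDash\varphi$ means $\gamma(\varphi)\in\TRUE$. A formula is \emph{valid} in $\mathcal M$ if it always takes the value $1$. A \emph{$\Lambda$-model} is a model in which all members of $\Lambda$ are valid.
\end{definition}

The algebraic completeness proof of \cite{LP} works for every $\Lambda$. We recall it briefly.

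\begin{fact}\label{alg}
If $\varPhi\vdash_\Lambda\varphi$, then $(\mathcal M,\gamma)\vDash\varPhi$ implies $(\mathcal M,\gamma)\vDash\varphi$ for every $\Lambda$-model $\mathcal M$ and every $\gamma$. If $\varPhi\nvdash_\Lambda\varphi$, then $\varPhi\cup\{\neg\varphi\}$ is satisfied in a countable $\Lambda$-model. In particular, the theorems are exactly the formulas valid in all $\Lambda$-models.
\end{fact}

\begin{proof}
Axioms and their necessitations take the value $1$, and $\TRUE$ is closed under modus ponens. This gives the first claim.

For the second, extend $\varPhi\cup\{\neg\varphi\}$ to a maximal consistent set $\varGamma$, and identify $\psi$ and $\chi$ if $\square(\psi\leftrightarrow\chi)\in\varGamma$. This is a congruence, since $\square(\psi\leftrightarrow\chi)\rightarrow\square(Y\psi\leftrightarrow Y\chi)$ is a theorem for each box $Y$. The class of $\psi$ is $1$ iff $\square\psi\in\varGamma$. So axioms (iv) give condition (i) for the quotient. All theorems have class $1$, which gives the Boolean laws, condition (ii) and the validity of $\Lambda$. The set $\varGamma$ is a union of classes, and these form the ultrafilter $\TRUE$. Assign to each variable its class.
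\end{proof}

\begin{definition}
A \emph{full frame} $\mathcal F=(W,E_K,E_B,w_0)$ consists of a set $W$, a designated world $w_0\in W$ and, for each $w\in W$, proper filters $E_K(w)\subseteq E_B(w)$ on $\Pow(W)$ such that $w$ belongs to all members of $E_K(w)$. It is \emph{relational} if all these filters are principal.

The \emph{algebra of} $\mathcal F$ is the model on $\Pow(W)$ with $XA:=\{w\mid A\in E_X(w)\}$ for $X\in\{K,B\}$ and $\TRUE:=\{A\mid w_0\in A\}$. Assignments $g\colon V\rightarrow\Pow(W)$, satisfaction and validity in $\mathcal F$ are those of its algebra. A \emph{$\Lambda$-frame} is a frame in which all members of $\Lambda$ are valid.
\end{definition}

Full frames are the frames of \cite{LP} with $P=\Pow(W)$, and $g(\varphi)$ is the set of worlds at which $\varphi$ is true. Relational frames are Kripke frames: the worlds $X$-accessible from $w$ form the least member of $E_X(w)$. We call $\SB+\Lambda$ \textit{Kripke incomplete} if some non-theorem is valid in all relational $\Lambda$-frames.

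Let $\mathcal M$ be a model and let $W$ be the Stone space of its ultrafilters. This is a compact Hausdorff space whose clopen sets are the sets $a^+:=\{w\mid a\in w\}$, and they form a base. For each box $Y$, put
\[
wR_Yv\ :\Leftrightarrow\ \{a\mid Ya\in w\}\subseteq v.
\]
For a relation $R$ we write $R(w)$ for the set of successors of $w$, and
\[
[R]A:=\{w\mid R(w)\subseteq A\},\quad \langle R\rangle A:=\{w\mid R(w)\cap A\neq\varnothing\},\quad R[A]:=\bigcup_{w\in A}R(w).
\]
Each $R_Y$ is closed in $W\times W$, and $(Ya)^+=[R_Y]a^+$ by the J\'onsson--Tarski representation theorem (see \cite{BRV}). Note that $R_\square=W\times W$.

\begin{definition}
$\mathcal M^T:=(W,E_K,E_B,\TRUE)$, where for $X\in\{K,B\}$,
\[
E_X(w):=
\begin{cases}
\{A\subseteq W\mid R_X(w)\subseteq\inter A\}, &\text{if }X\in T,\\
\{A\subseteq W\mid R_X(w)\subseteq A\}, &\text{if }X\notin T.
\end{cases}
\]
\end{definition}

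\begin{lemma}\label{embed}
$\mathcal M^T$ is a full frame. The map $a\mapsto a^+$ embeds $\mathcal M$ into its algebra, and $a\in\TRUE$ iff $a^+$ contains the designated world.
\end{lemma}

\begin{proof}
The sets $E_X(w)$ are filters, since interior preserves finite intersections. The conditions on a model give $w\in R_K(w)$ and $\varnothing\neq R_B(w)\subseteq R_K(w)$. So the filters are proper and all members of $E_K(w)$ contain $w$. Since $B\in T$ implies $K\in T$, we also have $E_K(w)\subseteq E_B(w)$. Finally, $a^+$ is open, so $Y(a^+)=[R_Y]a^+=(Ya)^+$ for each box $Y$. The rest is Stone representation.
\end{proof}

Thus in $\mathcal M^T$, a box $Y\notin T$ and its diamond are just $[R_Y]$ and $\langle R_Y\rangle$. For $X\in T$ we have
\begin{equation}\label{agree}
XA=[R_X]\inter A,\qquad \hat XA=\langle R_X\rangle\operatorname{cl}A.
\end{equation}
So $X$ is relational on open sets and $\hat X$ is relational on closed sets. The next statement is essentially Esakia's lemma \cite{Esa,SV}.

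\begin{fact}\label{esakia}
Let $R$ be one of the relations $R_Y$. All families below are indexed by a common non-empty directed set.
\begin{enumerate}
\item The operations $\cap$, $\cup$, $[R]$, $\langle R\rangle$ and $R[\,\cdot\,]$ map closed sets to closed sets and commute with intersections of decreasing families of closed sets.
\item The operations $\cap$, $\cup$, $[R]$ and $\langle R\rangle$ map open sets to open sets and commute with unions of increasing families of open sets.
\end{enumerate}
\end{fact}

\begin{proof}
(i) is clear for $\cap$ and $\cup$. The operation $[R]$ preserves clopen sets and all intersections, and each closed set is an intersection of clopen sets. For closed $F$, the sets $\langle R\rangle F$ and $R[F]$ are projections of compact sets, hence closed. If the compact set $R(w)$ meets every member of a decreasing family of closed sets, then it meets the intersection. This settles $\langle R\rangle$, and the same argument for the converse relation settles $R[\,\cdot\,]$. Part (ii) follows by taking complements.
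\end{proof}

Now fix $H$ and $<$. An assignment $g$ in $\mathcal M^T$ is \textit{tame} on a set of variables if its values there are closed, and even clopen for the variables outside $H$. We write $g^x_A$ for the assignment that maps $x$ to $A$ and agrees with $g$ elsewhere.

For a head formula $\theta$ and a set $F\subseteq W$, define $N^g_\theta(F)$ by
\[
N^g_x(F):=F,\qquad N^g_{\beta\rightarrow\theta}(F):=N^g_\theta(F\cap g(\beta)),\qquad N^g_{Y\theta}(F):=N^g_\theta(R_Y[F]).
\]
This set depends on $g$ only through the auxiliary variables. If $x$ is the principal variable of $\theta$, then induction on $\theta$ gives
\begin{equation}\label{need}
F\subseteq g(\theta)\ \Leftrightarrow\ N^g_\theta(F)\subseteq g(x).
\end{equation}

\begin{lemma}\label{cont}
Let $g$ be an assignment in $\mathcal M^T$ and let $x\in V$. Let $b$ range over the clopen subsets of $g(x)$, and $c$ over its clopen supersets.
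\begin{enumerate}
\item Let $\beta$ be a side formula on whose variables $g$ is tame. Then $g(\beta)$ is closed. If $x\in H$, then $g(\beta)=\bigcap_c g^x_c(\beta)$.
\item Let $\theta$ be a head formula on whose auxiliary variables $g$ is tame, and let $w\in W$. Then $N^g_\theta(\{w\})$ is closed. If $x\in H$ is auxiliary, then $N^g_\theta(\{w\})=\bigcap_c N^{g^x_c}_\theta(\{w\})$.
\item Let $\alpha$ be an open formula on whose auxiliary variables $g$ is tame. Then $g(\alpha)$ is open. If $x$ is principal, then $g(\alpha)=\bigcup_b g^x_b(\alpha)$. If $x\in H$ is auxiliary, then $g(\alpha)=\bigcup_c g^x_c(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $\beta$. The claim holds for variables and constants, as a closed set is the intersection of its clopen supersets. A subformula $X\beta'$ with $X\in T$ contains no variable from $H$. So its value is clopen by Lemma \ref{embed}, and it does not depend on any $x\in H$. All other steps follow from Fact \ref{esakia}(i), using (\ref{agree}) for the diamonds of boxes in $T$.

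(ii) The set $N^g_\theta(\{w\})$ arises from the closed set $\{w\}$ by finitely many operations $R_Y[\,\cdot\,]$ and intersections with values of side formulas. Apply (i) and Fact \ref{esakia}(i).

(iii) The constituents $Xy$ have open values by (\ref{agree}) and Fact \ref{esakia}(ii), whatever $g(y)$ is. The constituents $\neg\beta$ have open values by (i). On open sets, each operation allowed in building $\alpha$ agrees with one of those in Fact \ref{esakia}(ii). Hence $g(\alpha)$ is open, and it suffices to check the two equations on the constituents.

If $x$ is principal, then it occurs in no side formula of $\alpha$. The sets $b$ form an increasing family with union $\inter g(x)$, so
\[
g(Xx)=[R_X]\textstyle\bigcup_b b=\bigcup_b[R_X]b=\bigcup_b g^x_b(Xx).
\]
If $x\in H$ is auxiliary, then it occurs only in side formulas. By (i), the open sets $g^x_c(\neg\beta)$ increase as $c$ decreases, and their union is $g(\neg\beta)$.
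\end{proof}

\begin{theorem}[Preservation]\label{pres}
A $T$-inductive formula which is valid in $\mathcal M$ is valid in $\mathcal M^T$.
\end{theorem}

\begin{proof}
Let $\sigma\rightarrow\beta$ be $T$-inductive, and suppose that $\sigma\wedge\neg\beta$ is true at a world $u$ of $\mathcal M^T$ under an assignment $g$. We shall make $g$ clopen-valued on the finitely many variables of the formula while keeping $\sigma\wedge\neg\beta$ true at $u$. By Lemma \ref{embed}, the formula is then not valid in $\mathcal M$.

Decompose $\sigma$ into its head formulas and open formulas, choosing a true disjunct at each disjunction and a witnessing world at each diamond. This is possible because these diamonds are relational. Add the pair $(u,\neg\beta)$. We obtain a finite set of \textit{requirements} $(w,\chi)$, where $w\in W$ and $\chi$ is a head formula or an open formula. All of them are \textit{met} by $g$, in the sense that $w\in g(\chi)$. Moreover, every assignment that meets them all makes $\sigma\wedge\neg\beta$ true at $u$.

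By the order condition, no variable is both principal and auxiliary in the same $\chi$. The value of $\chi$ is monotone in its principal variables and antitone in its auxiliary variables. We change $g$ one variable at a time, always meeting all requirements, and we keep the name $g$ for the current assignment.\\

\noindent\textit{Step 1: making $g$ tame.} We treat the variables in increasing order. Suppose $g$ is tame on those below $x$. Consider a requirement $(w,\chi)$ in which $x$ is principal. Its auxiliary variables lie below $x$, so Lemma \ref{cont} applies.
\begin{itemize}
\item If $\chi$ is open, choose by (iii) a clopen set $b\subseteq g(x)$ with $w\in g^x_b(\chi)$.
\item If $\chi$ is a head formula, choose the set $N^g_\chi(\{w\})$. It is closed by (ii), and it is contained in $g(x)$ by (\ref{need}).
\end{itemize}
Replace $g(x)$ by the union of the finitely many chosen sets. This union is closed. If $x\notin H$, then the second case does not arise and the union is clopen. The requirements in which $x$ is principal are still met, by monotonicity and (\ref{need}). The others are still met because $g(x)$ has only decreased.\\

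\noindent\textit{Step 2: making $g$ clopen.} Now $g$ is tame. We treat the variables from $H$ in decreasing order. Let $x\in H$ and suppose the variables above $x$ have clopen values. Consider a requirement $(w,\chi)$ in which $x$ is auxiliary. We claim that $g^x_c$ meets it for some clopen $c\supseteq g(x)$.
\begin{itemize}
\item If $\chi$ is open, this is Lemma \ref{cont}(iii).
\item If $\chi$ is a head formula with principal variable $y$, then $y>x$, so $g(y)$ is open. By Lemma \ref{cont}(ii) and (\ref{need}), the sets $N^{g^x_c}_\chi(\{w\})$ form a decreasing family of closed sets whose intersection is contained in $g(y)$. By compactness, one of them is contained in $g(y)$. Now use (\ref{need}) again.
\end{itemize}
Replace $g(x)$ by the intersection of the finitely many sets $c$ so obtained, or by $W$ if there are none. The requirements in which $x$ is auxiliary are met by antitonicity. The others are met because $g(x)$ has only increased.

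After Step 2, all variables of the formula have clopen values.
\end{proof}

\begin{theorem}[Completeness]\label{main}
Let $T$ be one of $\varnothing$, $\{K\}$, $\{K,B\}$, and let $\Lambda$ be any set of $T$-inductive formulas. Then every $\Lambda$-model embeds into the algebra of a full $\Lambda$-frame. For every set $\varPhi\cup\{\varphi\}$ of formulas, the following are equivalent:
\begin{enumerate}
\item $\varPhi\vdash_\Lambda\varphi$;
\item $(\mathcal F,g)\vDash\varPhi$ implies $(\mathcal F,g)\vDash\varphi$, for all full $\Lambda$-frames $\mathcal F$ and all $g$;
\item the same holds for all full $\Lambda$-frames with at most $2^{\aleph_0}$ worlds.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{embed} and Theorem \ref{pres}. By Fact \ref{alg}, (i) implies (ii), and clearly (ii) implies (iii). Suppose (i) fails. By Fact \ref{alg}, some $(\mathcal M,\gamma)$ satisfies $\varPhi\cup\{\neg\varphi\}$, where $\mathcal M$ is a countable $\Lambda$-model. Then $\mathcal M^T$ is a full $\Lambda$-frame with at most $2^{\aleph_0}$ worlds. By Lemma \ref{embed}, it satisfies the same formulas under $g(x):=\gamma(x)^+$. So (iii) fails.
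\end{proof}

Since full frames are frames in the sense of \cite{LP}, the case $\Lambda=\varnothing$ contains the frame completeness theorem of that paper.

\section{Filters and accessibility relations}\label{examples}

Already for the single axiom (\ref{conn}), which is both $\{K\}$-inductive and $\{K,B\}$-inductive, neither relational frames nor smaller frames suffice in Theorem \ref{main}.\footnote{Goldblatt and Hodkinson \cite[Theorem 10.4]{GH1} found a related failure of compactness for the universal modality, over any fixed non-empty compact, locally connected, dense-in-itself metric space.}

\begin{theorem}\label{size}
Let $\Lambda$ consist of axiom (\ref{conn}). There is a set $\varPhi$, consistent in $\SB+\Lambda$, which is satisfiable in no relational $\Lambda$-frame and in no full $\Lambda$-frame with fewer than $2^{\aleph_0}$ worlds.
\end{theorem}

\begin{proof}
Take a variable $x_r$ for each rational $r\in(0,1)$. Let $\varPhi$ consist of the formulas
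\[
\Diamond x_r,\qquad\Diamond\neg x_r,\qquad\square(x_r\rightarrow Kx_s),\qquad\square(\neg x_s\rightarrow K\neg x_r)\qquad(r<s).
\]
On the interval $[0,1]$, let $E_K(w)=E_B(w)$ be the filter of neighbourhoods of $w$. This is a full $\Lambda$-frame because the interval is connected. It satisfies $\varPhi$ under $x_r\mapsto[0,r]$. So $\varPhi$ is consistent.

Now let any full $\Lambda$-frame satisfy $\varPhi$ under $g$. By factivity, the sets $g(x_r)$ increase with $r$. Put $h(w):=\inf(\{1\}\cup\{r\mid w\in g(x_r)\})$. For real $t\in(0,1)$, put
\[
L_t:=\{w\mid h(w)<t\}=\bigcup_{r<t}g(x_r),\qquad U_t:=\{w\mid h(w)>t\}=\bigcup_{r>t}g(\neg x_r).
\]
These sets are disjoint. By $\varPhi$ they are non-empty, $L_t\subseteq KL_t$ and $U_t\subseteq KU_t$. By (\ref{conn}) they cannot cover $W$. So $h$ takes every value $t\in(0,1)$, and $|W|\ge2^{\aleph_0}$.

If the frame were relational, $K$ would preserve arbitrary intersections. Then $U:=\bigcap_{0<s<t}U_s=W\smallsetminus L_t$ would satisfy $U\subseteq KU$, and the pair $L_t,U$ would refute (\ref{conn}).
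\end{proof}

We turn to logics for which even weak Kripke completeness fails. Call an element $a$ of a model \textit{decided} if $Ba\vee B\neg a=1$. The decided elements form a Boolean subalgebra, on which $B$ preserves meets and complements. In a relational frame, a set is decided iff it contains or is disjoint from each set $R_B(w)$ of $B$-accessible worlds. So in such a frame the decided sets are closed under arbitrary unions.

The next two examples set a connectedness condition against a non-colourability condition of the kind considered by Hughes \cite{Hug}.

\begin{lemma}\label{two}
Let $f$ be an endomorphism of a complete Boolean algebra $D$. Suppose that for all $a\in D\smallsetminus\{0,1\}$:
\begin{enumerate}
\item $a\not\le fa$;
\item $a\wedge fa\wedge f^2a\neq0$ \ or \ $\neg a\wedge f\neg a\wedge f^2\neg a\neq0$.
\end{enumerate}
Then $D=\{0,1\}$.
\end{lemma}

\begin{proof}
Suppose $c\notin\{0,1\}$ and put $d:=c\wedge\neg fc$. Then $d\neq0$ by (i), and $d\wedge fd=0$. By the Knaster--Tarski theorem for $D\times D$, there are $p,q$ with
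\[
p=d\vee fq,\qquad q=\neg d\wedge fp.
\]
Both $a=p\wedge q$ and $a=\neg(p\vee q)$ satisfy $a=\neg d\wedge fa$. This equation gives $a\neq1$ and $a\le fa$, so $a=0$ by (i). Hence $q=\neg p$. It follows that $q\wedge fq=0$ and $p\wedge fp\le d$, and therefore $p\wedge fp\wedge f^2p\le d\wedge fd=0$. These equations exclude $p\in\{0,1\}$, and so they contradict (ii).
\end{proof}

Let $\Lambda_c$ consist of the following five formulas, all of the form (\ref{guarded}):
\begin{itemize}
\item[] (C1) $B(Bx\vee By)\rightarrow B^2x\vee B^2y$
\item[] (C2) $\square(Bx\vee By)\rightarrow\square x\vee\square y\vee\Diamond(x\wedge B^2y)$
\item[] (C3) $\square(Bx\vee By)\rightarrow\Diamond(x\wedge B^2x\wedge B^4x)\vee\Diamond(y\wedge B^2y\wedge B^4y)$
\item[] (C4) $\Diamond Kx\rightarrow B^2Kx\vee B(Kx\vee B^2Kx)$
\item[] (C5) $BKx\wedge(Kx\vee B^2Kx)\rightarrow\square x$
\end{itemize}

\begin{theorem}[Collapse]\label{collapse}
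$\SB+\Lambda_c$ is strongly complete for its full frames and does not prove $Kx\rightarrow\square x$. However, $Kx\leftrightarrow\square x$ is valid in all its relational frames.
\end{theorem}

\begin{proof}
Completeness follows from Theorem \ref{main} with $T=\{K,B\}$.

For the second claim we build a $\Lambda_c$-model. Put
\[
e:=\{\dots,-6,-4,-2\}\cup\{1,3,5,\dots\}\subseteq\mathbb Z.
\]
Let $M$ consist of the subsets of $\mathbb Z$ that differ by a finite set from one of $\varnothing$, $e$, $\mathbb Z\smallsetminus e$, $\mathbb Z$. Let $B$ and $K$ be the boxes of the relations
\[
R_B(n):=\{n+1\},\qquad R_K(n):=\begin{cases}\mathbb Z\smallsetminus\{0\},&\text{if }n\in e,\\ \mathbb Z,&\text{otherwise.}\end{cases}
\]
Since $-1,0\notin e$, we have $n,n+1\in R_K(n)$ for all $n$. Moreover, $K\mathbb Z=\mathbb Z$, $K(\mathbb Z\smallsetminus\{0\})=e$, and $Ka=\varnothing$ for all other $a$. Also $Be=\mathbb Z\smallsetminus(e\cup\{-1\})$. So $M$ is closed under $K$ and $B$. With any ultrafilter it is a model, and $Kx\rightarrow\square x$ is not valid in it.

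(C1) holds because $R_B$ is a function. The premise of (C2) and (C3) says that the values $a,b$ of $x,y$ cover $\mathbb Z$. Each member of $M$ has period $2$ from some point on, which gives (C3).

For (C2), assume also $a\cap B^2b=\varnothing$. Then $n\in a$ implies $n+2\in a$. If $a=\varnothing$, then $b=\mathbb Z$. Otherwise $a$ contains all sufficiently large integers of some parity. By the definition of $M$, it then contains all sufficiently negative integers of the other parity, and hence all integers of that parity. Repeating the argument gives $a=\mathbb Z$.

Finally, an integer lies outside $e$ iff one of its two neighbours lies in $e$. So $e\cup B^2e$ is the complement of $Be$. This gives (C4) and (C5) when $Kx$ has the value $e$. For the values $\varnothing$ and $\mathbb Z$ they are immediate.\\

Now consider any relational $\Lambda_c$-frame, and let $D$ be its complete algebra of decided sets. Evaluate $x,y$ at a decided set and its complement. Then (C1) shows that $B$ maps $D$ into $D$, so $f:=B^2$ is an endomorphism of $D$. Likewise, (C2) and (C3) give conditions (i) and (ii) of Lemma \ref{two}. Hence $D=\{\varnothing,W\}$.

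Suppose that $A\neq W$ and $E:=KA\neq\varnothing$. Then (C4) and (C5) yield
\[
B^2E\cup B(E\cup B^2E)=W,\qquad BE\cap(E\cup B^2E)=\varnothing.
\]
Together these show that $BE$ is decided. If $BE=W$, then $B^2E=W$, against the second equation. If $BE=\varnothing$, then $B^2E=\varnothing$, and the first equation gives $BE=W$. Both cases are impossible. So $KA=\varnothing$ for all $A\neq W$, that is, $K=\square$.
\end{proof}

\begin{remark}
In \cite[Remark 3.12]{LP}, relational semantics is said to collapse fully introspective knowledge into evidence. Introspection alone does not have this effect: the relation for $K$ may have several equivalence classes, and the introspection axioms fall under the case $T=\varnothing$. Theorem \ref{collapse} shows that the concern is justified for other axioms.
\end{remark}

The gap between filters and relations does not depend on having several operators. Put $\pi:=B(Bx\vee By)$ and $\varepsilon:=B^2x\vee B^2y$. Let $L_u$ be the least normal logic in the single box $B$ that contains $\neg B\bot$ and the following formulas:
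\begin{itemize}
\item[] (U1) $\pi\wedge Bz\rightarrow\varepsilon\vee B^2z$
\item[] (U2) $\pi\wedge B^2z\rightarrow\varepsilon\vee Bz$
\item[] (U3) $\pi\rightarrow\varepsilon\vee B\varepsilon$
\item[] (U4) $\pi\rightarrow\varepsilon\vee\hat B(x\wedge By)$
\item[] (U5) $\pi\rightarrow\varepsilon\vee\hat B(x\wedge Bx\wedge B^2x)\vee\hat B(y\wedge By\wedge B^2y)$
\end{itemize}

\begin{theorem}
$L_u$ is Kripke incomplete, but every modal algebra for $L_u$ embeds into a complete and atomic one. The logic is strongly complete for its neighbourhood frames, with respect to both local and global consequence.
\end{theorem}

\begin{proof}
A non-trivial algebra for $L_u$ becomes a model $\mathcal M$ if we add $\square$, put $K:=\square$ and choose an ultrafilter. The axioms (U1)--(U5) have the form (\ref{guarded}). So the algebra of $\mathcal M^{\{K,B\}}$ is the required extension. Apply this to the Lindenbaum algebra of $L_u$ modulo a set of global premises. Since every ultrafilter is a world, both forms of strong completeness follow.

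Let $\psi$ be $\pi\rightarrow\varepsilon$ with $\neg x$ substituted for $y$. To see that $\psi\notin L_u$, consider $\mathbb Z\cup\{r\}$ with $R(n)=\{n+1\}$ and $R(r)=\mathbb Z$. Take the algebra of sets whose intersection with $\mathbb Z$ is finite or cofinite. At integers, $\pi$ implies $\varepsilon$, so all five axioms hold there. At $r$, the formula $\pi$ says that the values $a,b$ of $x,y$ cover $\mathbb Z$, and $\varepsilon$ says that one of them does. So (U1)--(U3) hold at $r$. Given $\pi$, one of $a,b$ is cofinite in $\mathbb Z$, which gives (U5). If moreover $\hat B(x\wedge By)$ fails at $r$, then $a\cap\mathbb Z$ is closed under successor. It is therefore $\varnothing$ or $\mathbb Z$, which gives (U4). But $\psi$ fails at $r$ for $a=\{0\}$.

Suppose that $\psi$ fails at a world $w$ of a Kripke frame $(W,R)$ for $L_u$, and put $Z:=R(w)$. Varying $z$ in (U1) and (U2), we get $R[Z]=Z$. Let $D$ be the complete algebra of decided sets of the generated subframe on $Z$. Evaluate $x,y$ at a set $A\subseteq W$ and its complement. Then $\pi\wedge\neg\varepsilon$ holds at $w$ iff $A\cap Z\in D\smallsetminus\{\varnothing,Z\}$. In particular, $D\neq\{\varnothing,Z\}$. By (U3), the box $f$ of the subframe is an endomorphism of $D$. By (U4) and (U5), it satisfies the conditions of Lemma \ref{two}. This is a contradiction.
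\end{proof}

Such examples are plentiful, because arbitrary axioms about knowledge and evidence can be translated into the form (\ref{guarded}). Let $\varphi$ have the variables $x_1,\dots,x_n$. Push its negations inward and replace each $\neg x_i$ by a new variable $y_i$. This yields a positive formula $\varphi^\circ$. Put
\[
\varphi^\sharp\ :=\ \bigwedge_{i}\square(Bx_i\vee By_i)\ \rightarrow\ \varphi^\circ\vee\bigvee_i\Diamond(x_i\wedge y_i).
\]
For a set $\Sigma$ of $B$-free formulas, put
\[
\Sigma^\sharp:=\{Bx\rightarrow x,\ (BKx\vee B\neg Kx)^\sharp\}\cup\{\varphi^\sharp\mid\varphi\in\Sigma\}.
\]

\begin{theorem}\label{transl}
Let $\Sigma\cup\{\psi\}$ be a set of $B$-free formulas.
\begin{enumerate}
\item $\SB+\Sigma^\sharp$ is strongly complete for its full frames.
\item $\vdash_\Sigma\psi$ iff $\vdash_{\Sigma^\sharp}\psi^\sharp$.
\item If $\psi$ is valid in all relational $\Sigma$-frames, then $\psi^\sharp$ is valid in all relational $\Sigma^\sharp$-frames.
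\end{enumerate}
\end{theorem}

\begin{proof}
(i) is an instance of Theorem \ref{main}.

(ii) Consider a model in which $Bx\rightarrow x$ is valid, and let $D$ be its algebra of decided elements. Then $Ba=a$ for $a\in D$. Also, the equations $Ba\vee Bb=1$ and $a\wedge b=0$ hold together iff $a\in D$ and $b=\neg a$. Hence $\varphi^\sharp$ is valid iff $\varphi$ has the value $1$ under all assignments into $D$. In a $\Sigma^\sharp$-model, therefore, $D$ is closed under all operations and is itself a $\Sigma$-model. So if $\vdash_\Sigma\psi$, then $\psi^\sharp$ is valid in all $\Sigma^\sharp$-models, and Fact \ref{alg} applies.

Conversely, if $\nvdash_\Sigma\psi$, take a $\Sigma$-model that refutes $\psi$ and replace $B$ by the identity. The result is a $\Sigma^\sharp$-model that refutes $\psi^\sharp$.

(iii) Suppose that in a full $\Sigma^\sharp$-frame the algebra $D$ is closed under arbitrary unions. Then $D$ can be identified with the powerset of its set of atoms. It is the algebra of a full $\Sigma$-frame, whose filters at an atom $t$ are $\{A\in D\mid t\subseteq XA\}$ for $X\in\{K,B\}$. If the given frame is relational, then $D$ is closed under unions and these filters are principal. So $\psi$ is valid in $D$, and $\psi^\sharp$ is valid in the given frame.
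\end{proof}

Suppose $\Sigma$ axiomatizes a consistent normal extension $L$ of the unimodal logic $\mathbf{KT}$, written with the box $K$. For $\psi$ in that language, $\vdash_\Sigma\psi$ iff $\psi\in L$. Indeed, the Lindenbaum algebra of $L$ becomes a $\Sigma$-model if we add $\square$, an ultrafilter, and the identity as $B$. We use two known results about such logics.

\begin{fact}\label{known}
\begin{enumerate}
\item There are $2^{\aleph_0}$ Kripke incomplete normal extensions of $\mathbf{KT}$. This follows from work of Blok; see \cite[Section 6]{GH2}.
\item There are a finitely axiomatized normal extension $L$ of $\mathbf{KT}$ and a formula $\psi\notin L$ which is valid in all neighbourhood frames for $L$ \cite{Ger}.
\end{enumerate}
\end{fact}

\begin{corollary}
There are $2^{\aleph_0}$ extensions of $\SB$ by axioms of the form (\ref{guarded}) which are strongly complete for their full frames and Kripke incomplete.
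\end{corollary}

\begin{proof}
Apply Theorem \ref{transl} to the logics of Fact \ref{known}(i). The resulting systems are Kripke incomplete by (ii) and (iii), and they have pairwise different sets of theorems by (ii).
\end{proof}

Finally, consider the formulas
\begin{equation}\label{bad}
x\rightarrow Bx,\qquad B(x\vee y)\rightarrow Bx\vee By,\qquad\hat BBx\rightarrow Bx.
\end{equation}
Each would be $\{K,B\}$-inductive after one relaxation of Definition \ref{inductive}. For the first, allow variables from $H$ under boxes from $T$ in side formulas. For the second, allow $X(x\vee y)$ besides $Xx$ in open formulas. For the third, allow all diamonds in premises. Moreover, the first and the third are $\varnothing$-inductive as they stand.

\begin{corollary}
There is a finite set $\Lambda$ of $\{K,B\}$-inductive formulas such that, for each formula $\lambda$ in (\ref{bad}), the logic $\SB+(\Lambda\cup\{\lambda\})$ is not even weakly complete for its full frames. Hence Theorem \ref{main} fails under each of the three relaxations, and it fails if $T$ may vary from axiom to axiom.
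\end{corollary}

\begin{proof}
Take $L$ and $\psi$ from Fact \ref{known}(ii), let $\Sigma$ be a finite axiomatization of $L$, and put $\Lambda:=\Sigma^\sharp$. The proof of Theorem \ref{transl}(ii) refutes $\psi^\sharp$ in a $\Lambda$-model where $B$ is the identity. This model validates $\lambda$. So $\psi^\sharp$ is not a theorem.

Now take any full frame for $\Lambda\cup\{\lambda\}$. For the first two choices of $\lambda$, all sets are decided. For the third, $A=BA$ implies $W\smallsetminus A\subseteq B(W\smallsetminus A)$, so the decided sets are exactly the sets with $A\subseteq BA$. In each case they are closed under arbitrary unions. As in the proof of Theorem \ref{transl}(iii), they form the algebra of a full $\Sigma$-frame, whose $K$-part is a neighbourhood frame for $L$. That frame validates $\psi$. Hence the given frame validates $\psi^\sharp$.
\end{proof}

\end{document}
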